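\documentclass{amsart}
\usepackage[margin=2cm]{geometry}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bz}{\bm{z}}
\newcommand{\sm}{\setminus}
\title{Convex Certificates for the Likelihood of Bayesian Networks with Latent Root Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
We study how to recognise the global maximum of the likelihood of a categorical Bayesian network whose root nodes are latent. The equality constraints of such a network define the nested Markov model, whose likelihood is in general not concave. We relax these constraints into a convex program. Its dual splits the dataset into parts and scores each part in closed form. We prove that (i) for every graph, the program returns the nested maximum likelihood estimate once the sample is large enough, and, if the roots have enough states, it generically returns the global maximum of the likelihood of the network itself; (ii) it gives the nested maximum for all pooled observational and interventional data if and only if no intrinsic set of the graph has more than two sinks, and in that case the nested likelihood has no spurious local maxima; and (iii) computing the nested maximum for arbitrary data is NP-hard for a fixed graph.
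\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
The parameters of a Bayesian network with latent variables are usually learnt by a local method such as EM, and it is hard to tell whether the output is optimal. For networks whose latent variables are the roots, Zaffalon and Antonucci \cite{note}, building on \cite{cem}, proposed a test. They bound the log-likelihood by the maximum $\lambda^*$ for a fully observed \emph{empirical} network, so that any run reaching $\lambda^*$ is optimal. However, the empirical network may miss some equality constraints of the original one. In that case the probability that $\lambda^*$ can be reached tends to zero with the sample size, even if the model is correct (Cor.~\ref{cor:complete}).

The full set of equality constraints defines the \emph{nested Markov model} \cite{tian,rers,evans}. Its likelihood is itself maximised by local methods \cite{er10,er19}. Global optimality is clear when the model coincides with that of a fully observed network. It is also clear when the constraints are linear in the factors of the c-components, as with one root per c-component (cf.~\cite{drton,sachs}). We know of no general certificate beyond these cases. The Gaussian analogue can be multimodal with as few as four variables \cite{dr}.

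In this paper we give a certificate for every graph. Each nested constraint equates a sum with a product. If the sum is only required not to exceed the product, the constraint is convex in logarithmic coordinates. The resulting bound is never worse than $\lambda^*$, and our main results say when it is exact.

Some ingredients come from elsewhere. Logarithmic convexity and its entropic dual are the basis of geometric programming \cite{boyd}. Inequalities between c-component factors were studied in \cite{kang}. The relaxation of the linear no-signalling constraints, which loses nothing for two parties but does for three, appears in \cite{ito,lw}, and the two-sink step of Lem.~\ref{lem:fill} is the completion used there. Graphs with heads of size at most two are singled out in \cite{hu} for a different purpose.

Sect.~\ref{sec:bn} introduces the relaxation. Sect.~\ref{sec:lik} derives the certificate and proves its completeness in large samples. Sect.~\ref{sec:all} deals with arbitrary datasets, and Sect.~\ref{sec:conc} concludes.

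\section{Relaxing the Factorisation over the Manifest Variables}\label{sec:bn}
Consider a Bayesian network (BN) with graph $\mathcal{G}$, latent roots $\bm{Y}$ and manifest internal nodes $\bZ$. All variables are categorical, and the manifest ones have at least two states. We write $\Omega_{\bR}$ for the joint states of $\bR\subseteq\bZ$, and $\sum_{\bR}$ for summation over them. The parameters $\theta$ induce a probability mass function (PMF) $P_\theta$ over $\bZ$. A dataset of size $N$ with counts $n(\bz)$ has log-likelihood $l(\theta):=\sum_{\bz}n(\bz)\log P_\theta(\bz)$.

Join two members of $\bR\subseteq\bZ$ if they share a root parent. The connected components obtained are the \emph{c-components} of $\bR$. A \emph{sink} of $\bR$ is a member with no child in $\bR$. The union of $\bR$ and its manifest parents is $\overline{\bR}$. Given a topological order, the parents of $Z$ in the \emph{empirical} BN are its predecessors in $\overline{\bK}$, where $\bK$ is the c-component of $\bZ$ containing $Z$. The maximum log-likelihood of that BN is $\lambda^*$.\footnote{This is the convention of \cite{cem}. In \cite{note} only $Z$ and its descendants are removed from $\overline{\bK}$, which cannot decrease $\lambda^*$.}

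The \emph{intrinsic} sets are defined recursively. The c-components of $\bZ$ are intrinsic. If $\bS$ is intrinsic and $Z$ is a sink of $\bS$, the c-components of $\bS\sm Z$ are intrinsic. Call $\bR$ \emph{admissible} if all its c-components are intrinsic. Removing a sink preserves admissibility.

A \emph{system} $q$ consists of a non-negative table $q_{\bS}$ over $\overline{\bS}$ for each intrinsic $\bS$. For admissible $\bR$, let $q_{\bR}$ be the product of the tables of its c-components, with $q_\emptyset:=1$. The system is \emph{subnormalised} if, entry by entry,
\begin{equation}\label{eq:sub}
\sum_Z q_{\bS}\le q_{\bS\sm Z}\qquad\text{for each intrinsic $\bS$ and each sink $Z$ of $\bS$}.
\end{equation}
It is \emph{normalised} if equality always holds. Let $\mathcal{N}$ be the set of the PMFs $q_{\bZ}$ of the normalised systems. We use the following known facts.

\begin{proposition}\label{prop:known}
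\begin{enumerate}[(i)]
\item The tables $q_{\bS}:=\sum_{\bm{y}}\prod_{Y\in\bm{Y}}\theta_y\prod_{Z\in\bS}\theta_{z|\mathrm{pa}_Z}$ form a normalised system with $q_{\bZ}=P_\theta$ \cite{tian}.
\item The positive members of $\mathcal{N}$ are the positive PMFs of the nested Markov model, and they form a smooth submanifold of the simplex \cite{er19,rers}.
\item If each root has at least $|\Omega_{\bZ}|$ states, the set of all $P_\theta$ has the same dimension as that manifold \cite{evans,rosset}.
\end{enumerate}
\end{proposition}

Let $q$ be subnormalised. A sink $Z$ of an admissible $\bR$ appears in only one factor of $q_{\bR}$, so $\sum_Zq_{\bR}\le q_{\bR\sm Z}$, with equality for normalised systems. By iteration,
\begin{equation}\label{eq:basic}
\sum_{\bR}q_{\bR}\le1\,,\qquad\text{and}\qquad q_{\bZ}\le q_{\bS}\le 1\quad\text{for each intrinsic }\bS.
\end{equation}
Let $u_{\bS}:=1/|\Omega_{\bS}|$. For $0<\varepsilon<1$, the positive system
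\begin{equation}\label{eq:smooth}
q^\varepsilon_{\bS}:=(1-\varepsilon)^{|\bS|}q_{\bS}+\varepsilon^{|\bS|}u_{\bS}
\end{equation}
is subnormalised too. This is clear for $|\bS|=1$. Otherwise, expand the product $q^\varepsilon_{\bS\sm Z}$ and drop the mixed terms.

The log-likelihood of a system is
\begin{equation}\label{eq:L}
L(q):=\sum_{\bS}\langle n_{\bS},\log q_{\bS}\rangle\,,
\end{equation}
where the sum is over the intrinsic sets, $\langle\cdot,\cdot\rangle$ is the inner product of tables, and $0\log0:=0$. For \emph{observational} data, $n_{\bS}$ is the margin of $n$ over $\overline{\bS}$ if $\bS$ is a c-component of $\bZ$, and zero otherwise. We also allow \emph{pooled} data, in which the $n_{\bS}$ are arbitrary tables of counts. These arise from experiments, since $q_{\bS}$ in Prop.~\ref{prop:known}(i) is the PMF of $\bS$ when the other manifest variables are set by intervention. In both cases $l(\theta)$ is the value of $L$ at that system. Define
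\[
\nu:=\max\{L(q):q\text{ normalised}\}\,,\qquad
\lambda^\circ:=\max\{L(q):q\text{ subnormalised}\}\,.
\]
Both maxima exist by compactness and upper semicontinuity. The first is the maximum log-likelihood of the nested model, and the second is our bound.

\section{Certifying the Global Maximum}\label{sec:lik}
A \emph{splitting} $m$ of the data is a family of non-negative real tables $m_{\bS,Z}$ over $\overline{\bS}$, one for each intrinsic $\bS$ and each sink $Z$ of $\bS$, such that
\begin{equation}\label{eq:split}
\sum_{Z\text{ sink of }\bS}m_{\bS,Z}=n_{\bS}+\sum_{(\bS',Z')}m_{\bS',Z'}^{\downarrow\overline{\bS}}\,.
\end{equation}
The last sum is over the pairs for which $\bS$ is a c-component of $\bS'\sm Z'$, and the arrow denotes marginalisation. In words, the records that reach $\bS$ are shared among its sinks, and the share of $Z$ is passed on to each c-component of $\bS\sm Z$. Each share is scored by its own relative frequencies:
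\[
\Lambda(m):=\sum_{(\bS,Z)}\Big\langle m_{\bS,Z},\,\log\frac{m_{\bS,Z}}{\sum_Zm_{\bS,Z}}\Big\rangle\,.
\]

For example, take $X\to A\leftarrow Y\to B\leftarrow X'$, where $X$ and $X'$ have private roots. The empirical BN cannot express both $A\perp X'\mid X$ and $B\perp X\mid X'$. A splitting divides the records for $\{A,B\}$ into two parts. One is fitted by $P(a|x)P(b|a,x,x')$ and the other by $P(b|x')P(a|b,x,x')$.

\begin{theorem}\label{th:dual}
For every graph, all pooled data and all cardinalities of the roots,
\[
l(\theta)\le\nu\le\lambda^\circ=\min_m\Lambda(m)\,.
\]
For observational data, $\lambda^\circ\le\lambda^*$. The value $\lambda^\circ$ can be computed within $\delta$ in time polynomial in $|\Omega_{\bZ}|$, the bit size of the input and $\log(1/\delta)$.
\end{theorem}
\begin{proof}
The first two inequalities follow from Prop.~\ref{prop:known}(i) and the definitions. By Eq.~\eqref{eq:smooth}, $\lambda^\circ$ is also the supremum over positive subnormalised systems. Put $\phi:=\log q$. Then $L$ is linear in $\phi$, and Eq.~\eqref{eq:sub} reads
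\begin{equation}\label{eq:convex}
\log\sum_Ze^{\phi_{\bS}}-\phi_{\bS\sm Z}\le0\,.
\end{equation}
This constraint is convex, because $\phi_{\bS\sm Z}$ is a sum of coordinates of $\phi$. The system $2^{-|\bS|}u_{\bS}$ satisfies every constraint with slack $\log2$. Hence there are Lagrange multipliers $\mu_{\bS,Z}\ge0$, which are tables over $\overline{\bS}\sm Z$, such that $\lambda^\circ$ is the unconstrained supremum of the Lagrangian. Now use
\[
-\log\sum_Ze^{\phi_{\bS}}=\min_{\pi}\sum_Z\pi\,(\log\pi-\phi_{\bS})\,,
\]
where $\pi$ ranges over the conditional probability tables (CPTs) of $Z$ given $\overline{\bS}\sm Z$. With $m_{\bS,Z}:=\mu_{\bS,Z}\,\pi_{\bS,Z}$, we obtain
\[
\lambda^\circ=\sup_\phi\min_\pi\Big[\Lambda(m)+L-\sum_{(\bS,Z)}\langle m_{\bS,Z},\phi_{\bS}-\phi_{\bS\sm Z}\rangle\Big].
\]
The bracket is affine in $\phi$, and continuous and convex in $\pi$, which ranges over a compact convex set. By the minimax theorem, the supremum and the minimum can be exchanged. The supremum over $\phi$ is finite exactly when the coefficient of $\phi$ vanishes, and that is Eq.~\eqref{eq:split}. So $\lambda^\circ=\Lambda(m)$ for some splitting. Conversely, for any splitting and any positive subnormalised $q$, Gibbs' inequality gives
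\[
L(q)=\sum_{(\bS,Z)}\Big\langle m_{\bS,Z},\log\frac{q_{\bS}}{q_{\bS\sm Z}}\Big\rangle
\le\sum_{(\bS,Z)}\Big\langle m_{\bS,Z},\log\frac{q_{\bS}}{\sum_Zq_{\bS}}\Big\rangle\le\Lambda(m)\,.
\]

Next, let $Z_1,Z_2,\ldots$ be the order of the empirical BN, and let $\bS_i$ be the c-component of $\{Z_1,\ldots,Z_i\}$ containing $Z_i$. Then
\[
q_{\bZ}=\prod_i\frac{q_{\bS_i}}{q_{\bS_i\sm Z_i}}\le\prod_i\frac{q_{\bS_i}}{\sum_{Z_i}q_{\bS_i}}\,.
\]
The factors on the right are CPTs for the empirical BN, whence $\lambda^\circ\le\lambda^*$.

Finally, there are at most $2^{|\bZ|}\le|\Omega_{\bZ}|$ intrinsic sets, so the program has polynomial size. By Eqs.~\eqref{eq:basic} and~\eqref{eq:smooth}, confining $\phi$ to the box $\log(\varepsilon^{|\bZ|}/|\Omega_{\bZ}|)\le\phi\le0$ costs at most $|\bZ|\,|\log(1-\varepsilon)|$ per record. For $\varepsilon\le1/4$, the feasible part of the box contains a ball of inverse polynomial radius around the strictly feasible point above. The ellipsoid method \cite{gls} therefore applies.
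\end{proof}

Thus $\Lambda(m)-l(\theta)$ bounds the suboptimality of $\theta$, whatever the splitting. Our first main result is that, for every graph, the relaxation loses nothing if the data are close to the model.

\begin{theorem}\label{th:near}
For every graph $\mathcal{G}$ there is an integer $k$, independent of the cardinalities, with the following property. Let $P\in\mathcal{N}$ have smallest entry $p>0$, and let observational data satisfy $\max_{\bz}|n(\bz)/N-P(\bz)|\le p^k$. Then every subnormalised maximiser of $L$ is normalised. In particular, $\lambda^\circ=\nu$.
\end{theorem}
\begin{proof}
Write $\|\cdot\|$ for the maximum norm. Write $a\lesssim b$ if $a\le p^{-j}b$ for some $j$ that depends on $\mathcal{G}$ only, and not on $k$. As $p\le1/|\Omega_{\bZ}|\le1/2$, this notation absorbs constants and table sizes. Put $f:=n/N$ and $\varepsilon:=\|f-P\|$. Let $q$ be a maximiser, and let $\eta:=1-\sum_{\bZ}q_{\bZ}\ge0$ be its missing mass. By optimality,
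\[
\sum_{\bZ}f\log\frac{f}{q_{\bZ}}\le\sum_{\bZ}f\log\frac fP\le\sum_{\bZ}\frac{(f-P)^2}{P}\lesssim\varepsilon^2\,.
\]
Place the mass $\eta$ on an extra state. Pinsker's inequality then gives
\begin{equation}\label{eq:close}
\eta+\|f-q_{\bZ}\|\lesssim\varepsilon\,.
\end{equation}
For large $k$ we thus have $q_{\bZ}\ge p/2$, and by Eq.~\eqref{eq:basic} all the tables of $q$ are at least $p/2$.

\emph{The missing mass controls every constraint.} Define the slacks $s_{\bS,Z}:=1-\sum_Zq_{\bS}/q_{\bS\sm Z}\ge0$. Let $\bR$ be $\bZ$ or an intrinsic set, and put $\eta_{\bR}:=1-\sum_{\bR}q_{\bR}$. Take a topological order $Z_1,\ldots,Z_r$ of the subgraph induced by $\bR$. Let $\bR_i:=\{Z_1,\ldots,Z_i\}$, and let $\bS_i$ be the c-component of $\bR_i$ containing $Z_i$. Since $\sum_{Z_i}q_{\bR_i}=q_{\bR_{i-1}}(1-s_{\bS_i,Z_i})$, telescoping gives
\[
\eta_{\bR}=\sum_{i=1}^r\sum_{\bR_{i-1}}q_{\bR_{i-1}}\,s_{\bS_i,Z_i}\,.
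\]
As $q_{\bR_{i-1}}\ge q_{\bR}\ge p/2$ and $\sum_{\bR_{i-1}}q_{\bR_{i-1}}\le1$, it follows that
\begin{equation}\label{eq:slack}
\frac p2\max_i\|s_{\bS_i,Z_i}\|\le\|\eta_{\bR}\|\le r\max_i\|s_{\bS_i,Z_i}\|\,.
\end{equation}
Let $\bK$ be a c-component of some $\bR_j$. The pairs $(\bS_i,Z_i)$ produced by the induced order on $\bK$ are among those produced by $\bR$. Hence Eq.~\eqref{eq:slack}, applied to both sets, gives $\|\eta_{\bK}\|\lesssim\|\eta_{\bR}\|$. Any sink of $\bR$ can be placed last in the order. By induction along the definition of the intrinsic sets, we conclude that
\begin{equation}\label{eq:all}
\|\eta_{\bS}\|\lesssim\eta\quad\text{and}\quad\|s_{\bS,Z}\|\lesssim\eta\qquad\text{for all pairs }(\bS,Z).
\end{equation}

\emph{There is a normalised system nearby.} We define tables $q'_{\bS}$ in order of increasing $|\bS|$. For each non-empty set $\bW$ of sinks of $\bS$, let $d_{\bW}:=q'_{\bS\sm\bW}-\sum_{\bW}q_{\bS}$, which does not depend on the state of $\bW$. Put
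\[
q'_{\bS}:=q_{\bS}+\sum_{\emptyset\ne\bW\subseteq\mathrm{sinks}(\bS)}(-1)^{|\bW|+1}\frac{d_{\bW}}{|\Omega_{\bW}|}\,.
\]
Assume inductively that the smaller tables of $q'$ satisfy Eq.~\eqref{eq:sub} with equality. Then $\sum_Zd_{\bW}=d_{\bW\cup Z}$ for each sink $Z\notin\bW$. When $q'_{\bS}$ is summed over $Z$, the terms of $\bW$ and $\bW\cup Z$ cancel, and only the term of $\{Z\}$ remains. Hence $\sum_Zq'_{\bS}=q'_{\bS\sm Z}$. Moreover,
\[
d_{\bW}=\big(q'_{\bS\sm\bW}-q_{\bS\sm\bW}\big)+\Big(q_{\bS\sm\bW}-\sum_{\bW}q_{\bS}\Big).
\]
The second bracket is $\lesssim\eta$ by Eq.~\eqref{eq:all}, so induction gives $\|q'_{\bS}-q_{\bS}\|\lesssim\eta$. For large $k$, the system $q'$ is therefore positive and normalised.

\emph{That system is better unless $\eta=0$.} From $\log x\ge1-1/x$ and $\sum_{\bZ}(q'_{\bZ}-q_{\bZ})=\eta$, we get
\[
\frac{L(q')-L(q)}{N}\ge\sum_{\bZ}\frac{f}{q'_{\bZ}}(q'_{\bZ}-q_{\bZ})
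=\eta+\sum_{\bZ}\Big(\frac{f}{q'_{\bZ}}-1\Big)(q'_{\bZ}-q_{\bZ})\,.
\]
By Eq.~\eqref{eq:close}, the absolute value of the last sum is $\lesssim\varepsilon\eta$, and hence at most $\eta/2$ for large $k$. As $q$ is optimal, $\eta=0$. By Eq.~\eqref{eq:all}, all the slacks vanish.
\end{proof}

We can now compare the two tests for the output of EM.

\begin{corollary}\label{cor:complete}
Take any graph, and let each root have at least $|\Omega_{\bZ}|$ states. For Lebesgue-almost every $\theta_0$, the following hold for $N$ independent observations from $P_{\theta_0}$.
\begin{enumerate}[(i)]
\item With probability $1-e^{-\Omega(N)}$, we have $\max_\theta l(\theta)=\lambda^\circ$. On this event, $\theta$ is a global maximiser if and only if $l(\theta)=\Lambda(m)$ for some splitting $m$.
\item If the empirical BN has a larger dimension than the nested model, the probability that $\max_\theta l(\theta)=\lambda^*$ tends to zero.
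\end{enumerate}
\end{corollary}
\begin{proof}
The map $\theta\mapsto P_\theta$ is polynomial. By Prop.~\ref{prop:known}, at almost every $\theta_0$ it is a submersion into the manifold of positive nested PMFs. Its image then contains a neighbourhood of $P_{\theta_0}$ in $\mathcal{N}$. By Thm.~\ref{th:near} and Eq.~\eqref{eq:close}, the PMF $q_{\bZ}$ of a subnormalised maximiser lies in that neighbourhood whenever $n/N$ is close enough to $P_{\theta_0}$. Hoeffding's inequality and Thm.~\ref{th:dual} give (i). For (ii), Wilks' theorem says that $2(\lambda^*-\nu)$ converges in law to a $\chi^2$ variable whose degrees of freedom are the difference of the dimensions. This law has no atom at zero.
\end{proof}

\section{Arbitrary Datasets}\label{sec:all}
We now drop all assumptions on the data. The key step is to fill in the missing mass without decreasing any entry.

\begin{lemma}\label{lem:fill}
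Let $\mathcal{F}$ be a family of intrinsic sets closed under taking intrinsic subsets, such that every other intrinsic set has at most two sinks. Let $q$ be subnormalised, with equality in Eq.~\eqref{eq:sub} for $\bS\in\mathcal{F}$. Then there is a normalised $q'\ge q$ with $\|q'-q\|\le c\,\Delta$. Here $\Delta$ is the largest difference between the two sides of Eq.~\eqref{eq:sub}, and $c$ depends only on $\mathcal{G}$.
\end{lemma}
\begin{proof}
Keep the tables in $\mathcal{F}$, and treat the other sets in order of increasing size. Let $Z$ be a sink of $\bS$. Since the smaller tables have not decreased, $d:=q'_{\bS\sm Z}-\sum_Zq_{\bS}\ge0$. If $Z$ is the only sink, put $q'_{\bS}:=q_{\bS}+d/|\Omega_Z|$. If there is a second sink $Z'$, define $d'$ likewise. The smaller tables satisfy their constraints with equality, so
\[
\sum_{Z'}d=q'_{\bS\sm\{Z,Z'\}}-\sum_{Z,Z'}q_{\bS}=\sum_Zd'=:e\,.
\]
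Put $q'_{\bS}:=q_{\bS}+dd'/e$, with $0/0:=0$. The added table sums to $d$ over $Z$ and to $d'$ over $Z'$, so both constraints become equalities. In either case,
\[
0\le q'_{\bS}-q_{\bS}\le d\le\Delta+\|q'_{\bS\sm Z}-q_{\bS\sm Z}\|\,.
\]
All entries are at most one, and the bound follows by induction.
\end{proof}

\begin{theorem}\label{th:exact}
Fix a graph and the cardinalities of its manifest variables. Then $\lambda^\circ=\nu$ for all pooled data if and only if no intrinsic set has more than two sinks.
\end{theorem}
\begin{proof}
Sufficiency is Lem.~\ref{lem:fill} with $\mathcal{F}=\emptyset$, because $L$ is non-decreasing in every entry.

For necessity, let $\bS$ have at least three sinks. Select two states of each variable, and call a configuration \emph{binary} if it uses selected states only. Take binary configurations $\bz_0,\bz_3$ of $\overline{\bS}$ that differ exactly in three sinks, and let $n_{\bS}$ count each of them once. For each intrinsic $\bR\subsetneq\bS$, let $n_{\bR}$ count each binary configuration of $\overline{\bR}$ exactly $M$ times. All other counts are zero. By Eq.~\eqref{eq:basic}, the term of $\bR$ in Eq.~\eqref{eq:L} is maximal exactly when $q_{\bR}=2^{-|\bR|}$ on the binary configurations.

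Put $c:=2^{1-|\bS|}$ and consider the following system. For $\bR\subsetneq\bS$, $q_{\bR}$ is uniform on the binary states of $\bR$. The table $q_{\bS}$ equals $c$ at $\bz_0$ and $\bz_3$, and all remaining entries are zero. This system is subnormalised, maximises the term of every $\bR\subsetneq\bS$, and has $q_{\bS}(\bz_0)q_{\bS}(\bz_3)=c^2$.

Suppose that $\nu=\lambda^\circ$ for all $M$, and let $q'$ be a limit point of normalised maximisers as $M\to\infty$. Comparison with $q$ shows that $q'$ also maximises the term of every $\bR\subsetneq\bS$, and that $q'_{\bS}(\bz_0)q'_{\bS}(\bz_3)\ge c^2$. If one sink of a binary configuration is moved to an unselected state, then $q'_{\bS}$ vanishes there, by Eq.~\eqref{eq:sub} for another sink. Hence $q'_{\bS}$ sums to $c$ over any two binary configurations that differ in a single sink. Join $\bz_0$ to $\bz_3$ by three such changes. The alternating sum of the three equations gives $q'_{\bS}(\bz_0)+q'_{\bS}(\bz_3)=c$. The product is then at most $c^2/4$, a contradiction.
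\end{proof}

The condition limits neither the size of the c-components nor the number of their roots. It holds, for instance, if each c-component consists of two sequences in which every variable is a parent of the later ones of its own sequence. The other arcs and the latent roots may be arbitrary. A small example with a non-linear constraint is $X\to A\to C$ with $A\leftarrow Y_1\to B\leftarrow Y_2\to C$ and a private root for $X$.

The same lemma rules out local maxima on a larger class, which also contains all the graphs with one root per c-component.

\begin{theorem}\label{th:unimodal}
Assume that, in each intrinsic set with three or more sinks, any two members share a root parent. Then, for all pooled data, every finite local maximum of $L$ over the normalised systems is global. For observational data, every critical point of the likelihood on the positive part of $\mathcal{N}$ is a global maximiser. If all the counts $n(\bz)$ are positive, there is exactly one such point.
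\end{theorem}
\begin{proof}
Let $\mathcal{F}$ consist of the intrinsic sets whose distinct members pairwise share a root parent. For $\bS\in\mathcal{F}$, the set $\bS\sm Z$ is empty or a single c-component, so the constraints of $\mathcal{F}$ are affine.

Let $q$ be normalised with $-\infty<L(q)<\nu$. There is a positive normalised $\tilde q$ with $L(\tilde q)>L(q)$. To obtain it, start from a maximiser, mix its tables in $\mathcal{F}$ with $u$ using weights $1-\varepsilon$ and $\varepsilon$, apply Eq.~\eqref{eq:smooth} to the other tables, and use Lem.~\ref{lem:fill}. For $0<t<1$, put
\[
r^t_{\bS}:=\begin{cases}(1-t)\,q_{\bS}+t\,\tilde q_{\bS}&\text{if }\bS\in\mathcal{F},\\
q_{\bS}^{\,1-t}\,\tilde q_{\bS}^{\;t}&\text{otherwise.}\end{cases}
\]
The constraints of $\mathcal{F}$ hold with equality. For $\bS\notin\mathcal{F}$, H\"older's inequality and the inequality between the geometric and arithmetic means give
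\[
\sum_Zr^t_{\bS}\le q_{\bS\sm Z}^{\,1-t}\,\tilde q_{\bS\sm Z}^{\;t}\le r^t_{\bS\sm Z}\,.
\]
Lem.~\ref{lem:fill} thus yields a normalised $q^{(t)}\ge r^t$, and
\begin{equation}\label{eq:gain}
L(q^{(t)})\ge L(q)+t\,\big(L(\tilde q)-L(q)\big).
\end{equation}
As $t\to0$ we have $r^t\to q$, and hence $q^{(t)}\to q$ by the bound in the lemma. So $q$ is not a local maximum. If $q_{\bZ}$ is positive, then so is $q$, and $\|q^{(t)}-q\|=O(t)$. By Eq.~\eqref{eq:gain}, $q_{\bZ}$ is then not a critical point.

With positive counts, the maximisers are positive and hence critical. Apply the construction to two maximisers $q,\tilde q$ with $t=1/2$. It gives a PMF in $\mathcal{N}$ that dominates $\sqrt{q_{\bZ}\tilde q_{\bZ}}$, and by optimality equals it. Thus $\sum_{\bZ}\sqrt{q_{\bZ}\tilde q_{\bZ}}=1$, which forces $q_{\bZ}=\tilde q_{\bZ}$.
\end{proof}

Three sinks can destroy unimodality. Take $X\to A\leftarrow Y_1\to B\leftarrow Y_2\to C\leftarrow X'$, with private roots for $X,X'$ and manifest states $\pm1$. Observe once each of the eight configurations with $a=c=bxx'$. For a normalised system, let $\alpha$ be the average over $x$ of the mean of $q_{A}$, and $\gamma$ the average over $x'$ of the mean of $q_{C}$. The indicator of the observed configurations is $(1+ac+abxx'+bcxx')/4$. Hence the eight observed entries of $q_{\{A,B,C\}}$ sum to $1+\alpha\gamma$, and Jensen's inequality gives $L(q)\le L(u)+8\log(1+\alpha\gamma)$. Equality holds, with $\alpha=\gamma=t$, for uniform $X,X'$ and
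\[
q_{\{A,B,C\}}=\tfrac18\big[(1+ta)(1+tc)-2t\,abcxx'\big]\,,\qquad t=\pm\tfrac14\,.
\]
So there are modes in $\alpha>0$ and in $\alpha<0$, separated by a valley, and this persists for nearby positive frequencies. The heights of the two modes are convex functions of the frequencies, with the corresponding tables $\log q_{\bZ}$ as subgradients. These tables differ, so the heights cannot agree on an open set. Some positive dataset therefore has a local maximum that is not global.

Our last result shows that, unless $\mathrm{P}=\mathrm{NP}$, no efficient method computes $\nu$ for all graphs and all data.

\begin{theorem}\label{th:hard}
There is a graph with seven manifest variables for which, given the manifest cardinalities and an observational dataset, it is NP-hard to approximate $\nu$ within an inverse polynomial error.
\end{theorem}
\begin{proof}
One root has children $A,B,B'$ and another has children $C,B,B'$. Three Boolean \emph{switches} have private roots. The first switch is a parent of $A$ and $C$, the second of $B$, and the third of $B'$. Write $D:=(A,C)$.

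We reduce from the following problem, which is NP-complete by \cite{schaefer}. Given \emph{clauses} $J\subseteq\{1,\ldots,h\}$ of size four, decide whether some $\xi\in\{\pm1\}^h$ sums to zero on each clause. (Repeated variables are not needed, since two clauses sharing three fresh variables force their fourth variables to agree.)

\emph{A condition on a product PMF.} Let $A$ have states $(i,\pm)$ for $i\le h$. Let $C$ have the same states and one more for each clause. Put $\rho:=1/|\Omega_D|$ and $\delta:=1/100$. Partition $\Omega_D$ into groups with the following masses, which sum to one.
\begin{enumerate}[(a)]
\item For $i\ne i'$, the block $\{(i,\pm)\}\times\{(i',\pm)\}$ is a group of mass $4\rho$.
\item For $i=i'$, each cell with opposite signs is a group of mass $(1-\delta^2)\rho$. The two remaining cells form a group of mass $2(1+\delta^2)\rho$.
\item For $i\notin J$, the set $\{(i,\pm)\}\times\{J\}$ is a group of mass $2\rho$. For each sign $\sigma$, the set $\{(i,\sigma):i\in J\}\times\{J\}$ is a group of mass $4\rho$.
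\end{enumerate}
Suppose that a product PMF has these masses. The block and column totals force $P(A=(i,\pm))=(1\pm x_i)/|\Omega_A|$, $P(C=(i,\pm))=(1\pm y_i)/|\Omega_C|$ and $P(C=J)=1/|\Omega_C|$, for some $x_i,y_i$. Then (b) is equivalent to $x_i=y_i=\pm\delta$, and (c) to $\sum_{i\in J}x_i=0$. So such a PMF exists if and only if the instance has a solution.

\emph{Weighted events.} Cover each group of two cells by one \emph{link}, i.e., a pair of cells, and each group of four cells by a cycle of four links. Divide the mass of each group equally among its links. For a link $g=(d_+,d_-)$ of mass $w$, give $B$ and $B'$ the states $(g,\pm)$. For each sign $\sigma$, introduce the event $\{D=d_\sigma,\,B=B'=(g,\sigma)\}$ with weight $1$ and target $w/8$, and the events
\[
\{D=d_\sigma,\,B=(g,-\sigma)\},\quad\{D=d_\sigma,\,B'=(g,-\sigma)\},\quad\{B=(g,\sigma),\,B'=(g,-\sigma)\}
\]
with weight $1/2$ and target $w/4$. For a singleton group $g=\{d\}$, give $B$ and $B'$ a state $g$, and introduce $\{D=d,\,B=B'=g\}$ with weight $1$ and the mass of $g$ as target. The weights $c_e$ and the targets $\tau_e$ satisfy $\sum_ec_e\tau_e=1$.

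By inspection, the events containing any given outcome have total weight at most one. If the total is one, they all come from the group containing the value of $D$. Thus every PMF $r$ over $(D,B,B')$ has $\sum_ec_er(e)\le1$, and if $r$ meets all the targets, it gives each group its prescribed mass.

Conversely, take the product PMF given by a solution. For each link, assign to $(d_\sigma,(g,\beta),(g,\beta'))$ the probability
\[
\tfrac w8\big[1+t_g(\sigma+\beta+\beta'-3\sigma\beta\beta')\big]\,,\qquad|t_g|\le\tfrac14\,,
\]
and give each singleton event its target. All the targets are met, whatever the $t_g$. Varying $t_g$ moves up to $w/8\ge\rho/8$ of mass in either direction between $d_+$ and $d_-$. Each cell of the product PMF is within $3\delta\rho$ of the average of its group, so transfers of at most $6\delta\rho$ along the links produce that PMF as the margin of $D$. Hence the instance has a solution if and only if some $r$ with $A\perp C$ meets all the targets.

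\emph{The dataset.} Add a blank state to $A,C,B,B'$. Turn each event into a record: those among $D,B,B'$ that it specifies have their switch on, while an unspecified one is blank and has its switch off. Include this record $Nc_e\tau_e$ times, where $N$ is a common denominator of polynomial size.

Given a normalised system, let $r$ be $q_{\{A,C,B,B'\}}$ with all switches on. Under $r$ we have $A\perp C$. Summing out $D$, $B$ or $B'$ removes the dependence on its switch, so the entry of the table at the record of $e$ is at most $r(e)$. Any $r$ with $A\perp C$ arises from a normalised system with equality here, namely the one in which variables are blanked when their switch is off. The terms of the switches are maximised separately, in closed form. Therefore
\[
\nu=\kappa+N\max_{r:\,A\perp C}\ \sum_ec_e\tau_e\log\frac{r(e)}{\tau_e}\,,
\]
for an explicit constant $\kappa$. By Gibbs' inequality, $\nu\le\kappa$, with equality if and only if the instance has a solution.

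Finally, suppose $\nu\ge\kappa-\varepsilon$. By Pinsker's inequality, the targets are met up to a polynomial multiple of $\sqrt\varepsilon$. The same holds for the group masses, because outcomes of total weight below one have weight at most $1/2$. It then holds for the equations $x_i=y_i$, $x_iy_i=\delta^2$ and $\sum_{i\in J}x_i=0$. For a suitable inverse polynomial $\varepsilon$, the signs of the $x_i$ solve the instance.
\end{proof}

\section{Conclusions}\label{sec:conc}
Splitting the data turns the bound of \cite{note} into a convex certificate that is generically complete in large samples, for every graph with sufficiently rich roots. If no intrinsic set has more than two sinks, the same program solves the nested maximum likelihood problem for any data. For arbitrary graphs and data, that problem is NP-hard.

Two limitations remain. The bound uses only the equality constraints of the graph, so the BN falls short of it when inequality constraints, or small latent state spaces, exclude the nested estimate. Moreover, the necessity in Thm.~\ref{th:exact} relies on pooled data. The exact classes of graphs with a tight bound, or with a unimodal likelihood, for purely observational data remain to be determined.

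\end{document}
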